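# Optimal Dimension-Independent Orders per Pass for Reduced Hessian Methods With and Without Multipliers

Claude

*Autonomous unpublished manuscript*

We determine how much local speed is lost when an equality constrained problem is solved without Lagrange multipliers. Work is counted in passes. A pass is one bounded batch of simultaneous evaluations, followed by a bounded number of products and solves with one constraint Jacobian. A method is multiplier-free if it never applies the transposed operations. We consider deterministic methods in exact arithmetic, started near a regular minimizer of a smooth problem, and error bounds that do not depend on the number of constraints. For every fixed number of degrees of freedom, and passes of size at least quadratic in that number, the optimal order per pass is the golden ratio 1.618… without multipliers and the tribonacci constant 1.839… with them. Both orders are attained by reduced Hessian algorithms that use only first derivatives, and both lower bounds hold already for quadratic functions.

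## 1. Introduction.

This paper concerns the local solution of

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $c:\mathbf R^n\to\mathbf R^m$, $m$ is large, and the number $\nu=n-m\ge1$ of degrees of freedom is fixed. Let $g=\nabla f$, let $A^T$ be the Jacobian of $c$, and let $W$ be the Hessian of the Lagrangian $L(x,\lambda)=f(x)+\lambda^Tc(x)$. We split $x=(y,u)$ into $m$ dependent variables and $\nu$ controls, write $A^T=[C\ \ N]$ with $C$ nonsingular, and put

$$Z(x)=\begin{bmatrix}-C^{-1}N\\ I\end{bmatrix},\qquad Y=\begin{bmatrix}I\\0\end{bmatrix},\qquad \lambda(x)=-C^{-T}Y^Tg. \tag{1.2}$$

The successive quadratic programming (SQP) step is $Yp_Y+Zp_Z$, where

$$p_Y=-C^{-1}c,\qquad (Z^TWZ)\,p_Z=-(Z^Tg+Z^TWYp_Y). \tag{1.3}$$

Reduced Hessian methods that drop the cross term $Z^TWYp_Y$ are 2-step, but in general not 1-step, Q-superlinearly convergent (Nocedal and Overton (1985), Byrd (1985), Yuan (1985)). Biegler, Nocedal and Schmid (1995) recovered the 1-step rate by approximating this term. Biegler (1995) then obtained the same rate without forming multipliers. With the bases (1.2), his method uses the Jacobian only through $p_Y$ and $Z$, and so never solves a system with $C^T$.

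Those theorems suggest that nothing is lost by giving up the multipliers, but superlinear convergence is too coarse a property to decide this. We therefore ask: *how fast can any multiplier-free method be, and can a method with multipliers be faster?*

We count work in *passes*, defined in §2.1. In one pass a method obtains a batch of values and directional derivatives, all specified in advance, and then performs products and solves with one Jacobian. The number of these operations is bounded independently of $m$. Let

$$\varphi=1.6180\ldots,\quad \varphi^2=\varphi+1,\qquad\qquad \psi=1.8392\ldots,\quad \psi^3=\psi^2+\psi+1. \tag{1.4}$$

We consider deterministic methods that are allowed at least $(\nu+1)^2+2$ operations in each stage of a pass, on problems that satisfy uniform smoothness and second order conditions and have a solution near the starting point. We prove that the least worst-case error after $J$ passes, taken over all $m$, is

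$$\exp(-\Theta(\varphi^J))\ \text{ without multipliers},\qquad \exp(-\Theta(\psi^J))\ \text{ with multipliers}. \tag{1.5}$$

At high accuracy the best multiplier-free method thus needs $\ln\psi/\ln\varphi=1.266\ldots$ times as many passes. For comparison, computing (1.3) from Hessian-vector products takes two passes, since $Z$ and $p_Y$ must be known first. This guarantees only the order $\sqrt2$ per pass.

The gap comes from the cross term. Without multipliers, a difference along $Yp_Y$ must wait until $p_Y$ has been computed. With a multiplier estimate, differences of $\nabla L$ along a predicted basis approximate the whole matrix $WZ$ before $p_Y$ is known. The error in the predicted basis is what keeps the order below two.

Lower bounds on the order of methods with memory go back to Brent, Winograd and Wolfe (1973), who perturb a scalar function by polynomials that vanish at the earlier iterates. Recent sharp results for scalar equations are due to Colbrook (2026) and to Wang, Chen and Xia (2026). We use this perturbation idea and, like Colbrook, keep the solution away from finitely many bad points. We also choose orthogonal directions adaptively, as in Nemirovsky and Yudin (1983) and Carmon, Duchi, Hinder and Sidford (2020). Halikias, Hochstenbach and Townsend (2026) prove lower bounds for linear algebra problems in which the transpose is unavailable. We know of no earlier result that separates the attainable orders for (1.1) with and without multipliers.

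The main new ingredient is a chain of bilinear constraints in which each factorization falls exactly on a point where one link vanishes. A multiplier-free pass then gains no more than one additional value of the reduced objective. This explains why $\varphi$ is also the limiting order found by Tamir (1976) for line searches that use only function values.

Section 2 defines passes and describes the algorithms. Section 3 analyzes the algorithms and then proves the matching lower bounds.

All norms are Euclidean norms or the induced norms of multilinear maps. Subscripts $k$ and $*$ denote evaluation at the iterate $x_k$ and at the solution $x_*$, and $W_k$ is evaluated with $\lambda_k=\lambda(x_k)$. We write

$$e_k=\|x_k-x_*\|,\qquad \delta_k=\|c_k\|,\qquad \sigma_k=\|Z_k^Tg_k\|+\|c_k\|. \tag{1.6}$$

## 2. Details of the Model and of the Algorithms

We first make the unit of work precise. We then describe a step that is common to both algorithms, and two ways of supplying its reduced Hessian and cross term.

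### 2.1. Passes.

Let $\Omega$ be the closed unit ball of $\mathbf R^n$, and fix a positive integer $s$.

**Definition 2.1** *A multiplier-free method is a deterministic rule that learns about $f$ and $c$ only through passes. Pass $k$ has two stages.*

- *(E) The method names a point $x_k\in\Omega$ and at most $s$ requests, all before any of them is answered. A request consists of a point $x\in\Omega$ and zero, one or two directions. If $\partial$ denotes differentiation along these directions, the answer is $\partial f(x)$, $\partial g(x)$ and $\partial c(x)$.*
- *(S) The method performs at most $s$ operations of the forms $d\mapsto A_k^Td$ and $w\mapsto C_k^{-1}w$. Each argument may depend on all earlier answers.*

*A method with multipliers may also attach a vector $\lambda$ to each request and receive $\partial(A\lambda)(x)$, and may also use the operations $w\mapsto A_kw$ and $w\mapsto C_k^{-T}w$ in stage (S). After $J$ passes, a method of either kind outputs a point $x_{J+1}\in\Omega$.*

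Memory and arithmetic are unrestricted, and arithmetic is exact. A method may return to an earlier Jacobian, but it is charged a pass for doing so.

Algorithm I of Biegler (1995), with the bases (1.2), is multiplier-free in this sense. An ordinary iteration is one pass. A rejected line search trial is another, and so is its finite difference correction, which needs $Z(x_k+Yp_Y)$.

### 2.2. The Step.

Suppose that before pass $k$ we have a prediction $\bar Z_k$ of $Z_k$, with columns $\bar z_1,\dots,\bar z_\nu$, and a difference interval $h_k>0$. Stage (E) can then supply the vectors

$$Q_{ij}=h_k^{-1}\,[A(x_k+h_k\bar z_j)-A_k]^T\bar z_i,\qquad 1\le i,j\le\nu, \tag{2.1}$$

and stage (S) can supply $p_Y$, $Z_k$ and $T_{ij}=-C_k^{-1}Q_{ij}$. For $a,b\in\mathbf R^\nu$ we write $Q[a,b]=\sum Q_{ij}a_ib_j$, and similarly $T[a,b]$. Given approximations $B_k$ of the reduced Hessian and $w_k$ of the cross term, we set

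$$B_kp_Z=-(Z_k^Tg_k+w_k),\qquad x_{k+1}=x_k+Yp_Y+Z_kp_Z+\tfrac12\,Y\,T[p_Z,p_Z]. \tag{2.2}$$

The last term serves the same purpose as the second order correction of Mayne and Polak (1982), but it needs no evaluation at the end of the step.

### 2.3. Calculating $B_k$ and $w_k$ Without Multipliers.

Here we take

$$(B_k)_{ij}=h_k^{-1}\,\bar z_i^T[g(x_k+h_k\bar z_j)-g_k]+g_k^TYT_{ij},\qquad w_k=0,\qquad \bar Z_{k+1}=Z_k. \tag{2.3}$$

The curvature of the constraints enters through $g_k^TYT_{ij}=\lambda_k^TQ_{ij}$. Biegler (1995) uses the same identity to compute $\lambda_k^Tc_k$.

### 2.4. Calculating $B_k$ and $w_k$ With Multipliers.

Suppose that we also have a prediction $\bar\lambda_k$. Stage (E) supplies the $n\times\nu$ matrix $U$ with columns

$$h_k^{-1}\,[\nabla L(x_k+h_k\bar z_j,\bar\lambda_k)-\nabla L(x_k,\bar\lambda_k)]. \tag{2.4}$$

Differencing gradients along a null space basis is classical; see Gill, Murray and Wright (1981). Our basis and multiplier are only predictions, so we remove their first order effect on the reduced Hessian once $Z_k$ and $\lambda_k$ are known:

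$$B_k=Z_k^TU+U^T(Z_k-\bar Z_k)+\big[(\lambda_k-\bar\lambda_k)^TQ_{ij}\big]_{i,j},\qquad w_k=U^TYp_Y. \tag{2.5}$$

The next predictions are

$$\bar Z_{k+1}a=Z_ka+Y\,T[p_Z,a]\quad(a\in\mathbf R^\nu),\qquad \bar\lambda_{k+1}=\lambda_k-C_k^{-T}Y^TUp_Z. \tag{2.6}$$

### 2.5. The Algorithms.

**Algorithm A** (multiplier-free)

1. Make one pass at $x_1=0$ to compute $Z_1$ and $\sigma_1$. Set $x_2=x_1$, $\bar Z_2=Z_1$ and $k=2$.
2. If $\sigma_{k-1}=0$, stop with $x_{k-1}$. Otherwise set $h_k=\sigma_{k-1}^2$.
3. Make one pass to compute (2.1), the differences of $g$ in (2.3), $p_Y$, $Z_k$, $T$ and $\sigma_k$.
4. Compute $B_k$, $w_k$ and $\bar Z_{k+1}$ from (2.3), and $x_{k+1}$ from (2.2).
5. Increase $k$ by one and go to 2.

**Algorithm B** (with multipliers) differs in three places. Step 1 also sets $\bar\lambda_2=\lambda_1$. Step 3 also computes $U$ and $\lambda_k$. Step 4 uses (2.5) and (2.6) in place of (2.3), the solve in (2.6) belonging to the same pass.

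Both algorithms use first derivatives at $\nu+1$ points per pass. Both fit Definition 2.1 when $s\ge(\nu+1)^2+2$.

## 3. Convergence Results

We work throughout with the following class of problems. It depends on constants $M\ge3$ and $0<r\le1/2$, and it contains problems of every size $m$.

**Assumptions 3.1**

(I) The functions $f$ and $c$ are three times continuously differentiable on $\Omega$, and their first three derivatives are bounded there by $M$.

(II) $\|C(x)^{-1}\|\le M$ for all $x\in\Omega$.

(III) There is a Kuhn-Tucker point $x_*$ with $\|x_*\|\le r$ at which the eigenvalues of $Z_*^TW_*Z_*$ are at least $1/M$.

In §§3.1–3.3 the constants in $O(\cdot)$, and the meaning of "sufficiently small", depend only on $M$ and $\nu$. By (I) and (II), $Z(x)$ and $\lambda(x)$ are bounded and Lipschitz continuous with such constants. Hence $\delta_k$, $\sigma_k$ and $p_Y$ are $O(e_k)$.

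### 3.1. Accuracy of One Step.

For Algorithm B we define

$$\varepsilon_k=e_k+\|\bar Z_k-Z_*\|+\|\bar\lambda_k-\lambda_*\|,\qquad \theta_k=\delta_k+(\varepsilon_k+h_k)e_k. \tag{3.1}$$

For Algorithm A we use the same definitions without the multiplier term. Thus $\bar Z_k-Z_k$ and $\bar\lambda_k-\lambda_k$ are $O(\varepsilon_k)$, and $e_k^2\le\theta_k$. In the next two lemmas we drop the subscript $k$ and write $+$ for $k+1$.

**Lemma 3.1** *Let Assumptions 3.1 hold, and put $\eta_B=\|B-Z^TWZ\|$ and $\eta_w=\|w-Z^TWYp_Y\|$. If $\varepsilon$, $h$ and $\eta_B$ are sufficiently small and $\eta_w=O(e)$, then the step (2.2) is well defined, $p_Z=O(e)$, and*

$$e_+=O(\eta_Be+\eta_w+e^2),\qquad \delta_+=O(e\theta). \tag{3.2}$$

**Proof.** From $c=A^T(x-x_*)+O(e^2)$ we obtain

$$x-x_*=Z(u-u_*)-Yp_Y+O(e^2). \tag{3.3}$$

Also $Z^Tg=Z^T\nabla L(x,\lambda_*)=Z^TW(x-x_*)+O(e^2)$, and therefore

$$Z^Tg+Z^TWYp_Y=Z^TWZ(u-u_*)+O(e^2). \tag{3.4}$$

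By (III), $B^{-1}=O(1)$. Hence (2.2) and (3.4) give $p_Z+u-u_*=O(\eta_Be+\eta_w+e^2)$, and in particular $p_Z=O(e)$. Since $T=O(1)$, (3.3) gives $x_+-x_*=Z(p_Z+u-u_*)+O(e^2)$. This proves the first estimate.

Now let $d=x_+-x$. From (2.1) and (2.2),

$$d=Zp_Z+O(\delta+e^2),\qquad Q[a,b]=c''(x)[Za,Zb]+O\big((\varepsilon+h)\|a\|\|b\|\big). \tag{3.5}$$

Since $c+A^Td=-\frac12Q[p_Z,p_Z]$, Taylor's theorem yields

$$c(x_+)=\tfrac12c''(x)[d,d]-\tfrac12Q[p_Z,p_Z]+O(e^3)=O(e\theta).\qquad\square$$

Relations (3.3) and (3.4) also show that $\sigma=0$ implies $e=O(e^2)$. Near $x_*$, therefore, the algorithms stop only at $x_*$.

**Lemma 3.2** *Let Assumptions 3.1 hold, and let $\varepsilon$ and $h$ be sufficiently small. Then Algorithm A satisfies*

$$e_+=O(\theta),\qquad \delta_+=O(e\theta), \tag{3.6}$$

*and Algorithm B satisfies, for a constant $K=K(M,\nu)$,*

$$e_+=O\big(\varepsilon\theta+(e+h)e\big),\qquad \delta_+=O(e\theta),\qquad \varepsilon_+\le K\theta. \tag{3.7}$$

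**Proof.** For Algorithm A we have $B=\bar Z^TW\bar Z+O(h)$. Thus $\eta_B=O(\varepsilon+h)$ and $\eta_w=O(\delta)$, and (3.6) follows from Lemma 3.1.

For Algorithm B let $\bar W=\nabla^2_{xx}L(x,\bar\lambda)$. Then

$$U=\bar W\bar Z+O(h)=WZ+O(\varepsilon+h),$$

so that $\eta_w=O((\varepsilon+h)\delta)$. The first two terms of $B$ in (2.5) add up to

$$Z^T\bar WZ-(Z-\bar Z)^T\bar W(Z-\bar Z)+O(h).$$

By (3.5), the third term is $Z^T(W-\bar W)Z+O(\varepsilon(\varepsilon+h))$. Hence $\eta_B=O(\varepsilon^2+h)$, and Lemma 3.1 gives the first two estimates in (3.7). In particular $e_+=O(\theta)$.

We turn to the predictions. For a unit vector $a$, (2.6) and (3.5) give

$$A_+^T\bar Z_+a=-Q[p_Z,a]+c''(x)[d,Za]+O(e^2)=O(\theta).$$

The matrices $\bar Z_+$ and $Z_+$ have the same lower block, so $\bar Z_+-Z_+=YC_+^{-1}A_+^T\bar Z_+=O(\theta)$. Similarly, since $Y^T\nabla L(x,\lambda)=0$ and $\bar\lambda_+-\lambda=O(e)$,

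$$C_+^T(\bar\lambda_+-\lambda_+)=Y^T\nabla L(x_+,\bar\lambda_+)=Y^TWd-Y^TUp_Z+O(e^2)=O(\theta).$$

Finally, $Z_+-Z_*$ and $\lambda_+-\lambda_*$ are $O(e_+)=O(\theta)$. $\square$

### 3.2. R-Order of the Algorithms.

For a constant $0<\kappa\le1/2$, to be chosen, we define

$$\rho_k=\kappa^{1+\varphi^k},\qquad\text{so that}\qquad \rho_k\rho_{k-1}=\kappa\rho_{k+1}. \tag{3.8}$$

**Theorem 3.3** *If Assumptions 3.1 hold and $r$ is sufficiently small, then Algorithm A is well defined and $e_{J+1}\le2^{-\varphi^J}$ for all $J\ge1$.*

**Proof.** We show for $k\ge2$ that

$$e_{k-1}\le\rho_{k-1},\qquad e_k\le\rho_k,\qquad \delta_k\le\rho_k\rho_{k-1}.$$

Once $\kappa$ is fixed, this holds for $k=2$ if $r$ is small enough. If it holds for $k$, then $\varepsilon_k+h_k=O(\rho_{k-1})$, and so $\theta_k=O(\kappa\rho_{k+1})$ by (3.8). By (3.6),

$$e_{k+1}=O(\kappa\rho_{k+1}),\qquad \delta_{k+1}=O(\kappa\rho_{k+1}\rho_k).$$

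The constants do not depend on $\kappa$, so a sufficiently small $\kappa$ completes the induction. It also keeps every evaluation point in $\Omega$. $\square$

**Theorem 3.4** *If Assumptions 3.1 hold and $r$ is sufficiently small, then Algorithm B is well defined and $e_{J+1}\le2^{-\psi^J}$ for all $J\ge1$.*

**Proof.** Let $\omega_k=2^{-\psi^k}$. Then $\omega_{k+1}=\omega_k\omega_{k-1}\omega_{k-2}$, and $\omega_{k-1}^2\le\omega_k$ because $\psi<2$. We show for $k\ge2$ that

$$e_k,\,h_k\le\kappa\,\omega_{k-1}\omega_{k-2},\qquad \delta_k\le\kappa\,\omega_k,\qquad \varepsilon_k\le2K\kappa\,\omega_{k-1}. \tag{3.9}$$

For $k=2$ all four quantities are $O(r)$, so (3.9) holds if $r$ is small compared with $\kappa$. Suppose that it holds for $k$. For small $\kappa$,

$$\theta_k\le\kappa\omega_k+(2K+1)\kappa^2\omega_{k-1}^2\le2\kappa\omega_k.$$

Hence (3.7) gives $\varepsilon_{k+1}\le2K\kappa\omega_k$ and $\delta_{k+1}=O(\kappa^2\omega_{k+1})$. Since $(\omega_{k-1}\omega_{k-2})^2\le\omega_k\omega_{k-1}$, both $e_{k+1}$ and $h_{k+1}=O(e_k^2)$ are $O(\kappa^2\omega_k\omega_{k-1})$. A sufficiently small $\kappa$ now gives (3.9) for $k+1$. $\square$

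### 3.3. One Evaluation Point per Pass.

When $\nu=1$, the order $\varphi$ can be reached with only the data of an ordinary iteration of Biegler's method. Define

$$\Phi_k=(y_k+p_Y,\ f_k+g_k^TYp_Y),\qquad \Phi_k'=(Y^TZ_k,\ Z_k^Tg_k).$$

**Algorithm C**

1. Make passes at $x_1=0$, $x_2=\rho_2Z_1$ and $x_3=\rho_3Z_1$. Set $k=3$.
2. Let $\tilde\Phi$ be the vector-valued quadratic with $\tilde\Phi(u_k)=\Phi_k$, $\tilde\Phi'(u_k)=\Phi_k'$ and $\tilde\Phi(u_{k-1})=\Phi_{k-1}$. Let $\hat u$ minimize its last component.
3. Set $u_{k+1}=\hat u+\rho_{k+1}$, and let $y_{k+1}$ consist of the first $m$ components of $\tilde\Phi(u_{k+1})$.
4. Make a pass at $x_{k+1}$, increase $k$ by one and go to 2.

The shift by $\rho_{k+1}$ keeps successive interpolation points apart.

**Theorem 3.5** *Let $\nu=1$ and let Assumptions 3.1 hold. If $\kappa$, and then $r$, are sufficiently small, Algorithm C satisfies $\frac34\rho_k\le e_k=O(\rho_k)$ for $k\ge2$. It therefore converges with Q-order $\varphi$.*

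**Proof.** Near $x_*$ the feasible set is a graph $y=\hat y(u)$, and $\Phi(u)=(\hat y(u),f(\hat y(u),u))$ has three derivatives of size $O(1)$. Since $\hat y(u_k)-y_k=p_Y+O(\delta_k^2)$, we have

$$\Phi_k=\Phi(u_k)+O(\delta_k^2),\qquad \Phi_k'=\Phi'(u_k)+O(\delta_k).$$

We show for $k\ge2$ that

$$|u_k-u_*-\rho_k|\le\rho_k/4,\qquad \delta_k\le\rho_k\rho_{k-1}. \tag{3.10}$$

Note that $\rho_k\le\kappa\rho_{k-1}$ and $\rho_{k-1}^2\le\rho_k$. For $k=2,3$ we have $u_k=\rho_k$ and $\delta_k=O(r+\rho_k^2)$, so (3.10) holds.

Suppose that it holds for $k-1$ and $k$. Then $u_{k-1}-u_k$ lies between $\rho_{k-1}/8$ and $2\rho_{k-1}$, and hence

$$\tilde\Phi''-\Phi''(u_k)=O\Big(\rho_{k-1}+\frac{\delta_k}{\rho_{k-1}}+\frac{\delta_k^2+\delta_{k-1}^2}{\rho_{k-1}^2}\Big)=O(\rho_{k-1}).$$

For $|u-u_k|\le2\rho_k$ it follows from (3.8) that

$$\tilde\Phi'(u)-\Phi'(u)=O(\kappa\rho_{k+1}),\qquad \tilde\Phi(u)-\Phi(u)=O(\kappa\rho_{k+1}\rho_k).$$

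The first estimate, at $u_*$, and (III) give $\hat u-u_*=O(\kappa\rho_{k+1})$. The second, at $u_{k+1}$, gives $\delta_{k+1}=O(\kappa\rho_{k+1}\rho_k)$. This proves (3.10) for small $\kappa$, and the bounds on $e_k$ follow. The Q-order follows from $\rho_{k+1}=\kappa^{1-\varphi}\rho_k^\varphi$. $\square$

### 3.4. A Family of Quadratic Problems.

We now prepare the lower bounds. Fix $J\ge1$, and let $t$ denote the first component of $u$. Our problems depend on orthonormal vectors $v_0,\dots,v_{J+1}\in\mathbf R^m$ and on numbers that satisfy

$$t_0=-1,\qquad |t_i|\le1,\qquad |\beta_i|\le2^{-i-1}\quad(1\le i\le J),\qquad |\tau_1|\le r/2. \tag{3.11}$$

Write $\xi_i=v_i^Ty$ and

$$\pi_i(t)=\frac r2\prod_{j=0}^i\frac{t-t_j}{8},$$

and define

$$f^0(x)=\tfrac12\|u\|^2-\tau_1t+\xi_0,\qquad c^0(x)=y-\pi_0(t)v_1-\frac18\sum_{i=1}^J(t-t_i)\,\xi_i\,v_{i+1}. \tag{3.12}$$

Against a multiplier-free method we use

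$$f=f^0,\qquad c=c^0-\sum_{i=1}^J\beta_i\,\xi_{i+1}\,v_0,\qquad q_i=\pi_i. \tag{3.13}$$

Against a method with multipliers we use

$$f=f^0+\sum_{i=1}^J\beta_i\,\xi_i^2,\qquad c=c^0,\qquad q_i=\pi_{i-1}^2. \tag{3.14}$$

In either case $\mathcal P_k$ denotes the problem obtained by restricting these sums to $i<k$, so that the full problem is $\mathcal P_{J+1}$. The problem $\mathcal P_k$ involves only $\tau_1$, the vectors $v_0,\dots,v_k$, and the numbers $t_i,\beta_i$ with $i<k$. We also put

$$F_k(t)=\tfrac12t^2-\tau_1t+\sum_{1\le i<k}\beta_iq_i(t).$$

**Lemma 3.6** *If (3.11) holds, then $\frac12\le F_k''\le\frac32$ on $[-1,1]$. If also $F_{J+1}'(\tau)=0$ for some $|\tau|\le r/2$, then $\mathcal P_{J+1}$ satisfies Assumptions 3.1, and the first control of its solution is $\tau$.*

**Proof.** If $q_i$ has degree $j$, then $|q_i''|\le j(j-1)8^{-2}4^{2-j}\le1$ on $[-1,1]$. Since $\sum|\beta_i|\le1/2$, the bounds on $F_k''$ follow.

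On $\Omega$ we have $\|C-I\|\le1/4+(\sum\beta_i^2)^{1/2}<0.55$ and $\|N\|\le1/4$. Moreover $\|g\|\le3$, the second derivatives have norm at most one, and the third derivatives vanish. This gives (I) and (II).

On the feasible set, $\xi_{i+1}=\pi_i(t)$ for $0\le i\le J$, and $y$ lies in the span of the $v_i$. The objective there equals $F_{J+1}(t)+\frac12(\|u\|^2-t^2)$. Its Hessian in $u$ is the reduced Hessian, and it is stationary at $u_*=(\tau,0,\dots,0)$. Finally, $\sum|\pi_i(\tau)|\le r/6$ and $|\xi_0|\le r/6$ at this point, so $\|x_*\|\le r$. $\square$

By the *vectors submitted* in a pass we mean the $y$-parts of $x_k$ and of all points and directions, together with all the vectors $\lambda$ and $w$. There are at most $5s+1$ of them. The next lemma shows that one pass uncovers only one link of the chain in (3.12).

**Lemma 3.7** *Let $1\le k\le J$, and suppose that the first control of $x_k$ is $t_k$. Suppose that the vectors submitted in stage (E) of pass $k$ are orthogonal to $v_k,\dots,v_{J+1}$, and that those submitted in stage (S) are orthogonal to $v_{k+1},\dots,v_{J+1}$. Then $\mathcal P_k$ and $\mathcal P_{J+1}$ give the same answers in this pass. This holds for a multiplier-free pass in case (3.13), and for a pass with multipliers in case (3.14).*

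**Proof.** The two problems differ by the terms with $i\ge k$. The contributions of these terms to $f$, $g$ and $c$ vanish identically on the subspace $\xi_k=\dots=\xi_{J+1}=0$. This subspace contains all the points and directions of stage (E), so $\partial f$, $\partial g$ and $\partial c$ agree. In case (3.14), a submitted $\lambda$ is orthogonal to $v_{i+1}$ for $i\ge k$. The function $\lambda^Tc$ is then the same for both problems, and so is $\partial(A\lambda)$.

Consider stage (S). The matrices $N$ at $x_k$ agree, because $\xi_i(x_k)=0$ for $i\ge k$. Let $\hat C$ and $\hat C+E$ be the matrices $C$ of $\mathcal P_k$ and $\mathcal P_{J+1}$ at $x_k$. The link with $i=k$ has the factor $t_k-t_k=0$, and therefore

$$E=-\frac18\sum_{i>k}(t_k-t_i)\,v_{i+1}v_i^T-\sum_{i\ge k}\beta_i\,v_0v_{i+1}^T, \tag{3.15}$$

where the second sum is present only in case (3.13).

Let $V$ be the orthogonal complement of $v_{k+1},\dots,v_{J+1}$. Then $E$ vanishes on $V$. The range of $\hat C-I$ lies in the span of $v_0,\dots,v_k$, so the nonsingular matrix $\hat C$ maps $V$ onto itself. Hence $\hat C+E$ and $\hat C$ agree on $V$, and so do their inverses. In case (3.14) the matrix $E^T$ also vanishes on $V$, and the same argument applies to the transposes. $\square$

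In case (3.13), $E^T$ need not vanish on $v_0$. A multiplier would thus expose the hidden coefficients, which is why a method with multipliers must be met with the weaker perturbation (3.14).

To move the solution we need the derivatives $q_i'$ to be large. The following lemma limits the cancellation that a method can cause in them.

**Lemma 3.8** *Let $t_0,\dots,t_k$ be real. Every closed interval of radius $h>0$ contains an interval $I=[\tau-\ell,\tau+\ell]$, with $\ell=h/(4(k+2))$, such that $\Delta=|\tau-t_k|\ge2\ell$ and*

$$|t-t_k|\ge\frac\Delta2,\qquad \left|\frac{\pi_k'(t)}{\pi_k(t)}\right|\ge\frac{\ell}{4\Delta^2}\qquad\text{for all }t\in I. \tag{3.16}$$

**Proof.** Some open subinterval of length $2h/(k+2)=8\ell$ contains none of the $t_j$. On it the function $H=\pi_k'/\pi_k=\sum_j(t-t_j)^{-1}$ is strictly decreasing. Hence $H$ has constant sign on one of the two open halves, which we call $(\tau-2\ell,\tau+2\ell)$. This gives $\Delta\ge2\ell$ and the first inequality. On this half, $-H'(t)\ge(t-t_k)^{-2}\ge1/(4\Delta^2)$. Every point of $I$ is at distance at least $\ell$ from both ends of the half, and the second inequality follows. $\square$

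### 3.5. Optimality of the Orders.

**Theorem 3.9** *Let $\nu,s,J\ge1$ and $m\ge(5s+2)(J+1)$. There is a constant $K_1$, depending only on $r$, with the following property. For every multiplier-free method there is a problem with quadratic $f$ and $c$, satisfying Assumptions 3.1, on which*

$$\|x_{J+1}-x_*\|\ge\exp(-K_1\varphi^J).$$

*For every method with multipliers there is such a problem on which*

$$\|x_{J+1}-x_*\|\ge\exp(-K_1\psi^J).$$

**Proof.** We build the problem while the method runs. We take $t_k$ to be the first control of $x_k$, and we construct nested intervals $I_k=[\tau_k-\ell_k,\tau_k+\ell_k]$. On $I_k$, (3.16) will hold with $\ell=\ell_k$ and $\Delta=\Delta_k=|\tau_k-t_k|\ge2\ell_k$. For $k\ge1$ we also maintain $F_k'(\tau_k)=0$.

Start with any unit vector $v_0$ and with $I_0=[-r/2,r/2]$, for which $\Delta_0=1$ and (3.16) is immediate. When $x_1$ is named, choose $I_1\subset I_0$ by Lemma 3.8. This fixes $\tau_1$, and $F_1'(\tau_1)=0$.

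Suppose that $I_0,\dots,I_k$ have been chosen. Put $P_{-1}=r/2$ and $P_j=P_{j-1}\Delta_j/16$. The intervals are nested, so (3.16) gives $|\pi_j|\ge P_j$ on $I_j$, and then

$$|\pi_j'|\ge\frac{P_{j-1}\ell_j}{64\Delta_j},\qquad |(\pi_j^2)'|\ge\frac{P_{j-1}^2\ell_j}{512}\qquad\text{on }I_j.$$

Thus $|q_k'|\ge\gamma_k$ on $I_k$, where

$$\gamma_k=\frac{P_{k-1}\ell_k}{64\Delta_k}\ \text{ in case (3.13)},\qquad \gamma_k=\frac{P_{k-2}^2\ell_{k-1}}{512}\ \text{ in case (3.14)}. \tag{3.17}$$

When $x_{k+1}$ is named, apply Lemma 3.8 to $t_0,\dots,t_{k+1}$ and to the interval with center $\tau_k$ and radius $h=\min\{\ell_k,2^{-k-2}\gamma_k\}$. This gives $I_{k+1}\subset I_k$, with

$$\ell_{k+1}=\frac{\min\{\ell_k,\,2^{-k-2}\gamma_k\}}{4(k+3)}. \tag{3.18}$$

Set $\beta_k=-F_k'(\tau_{k+1})/q_k'(\tau_{k+1})$. Then $F_{k+1}'(\tau_{k+1})=0$. By Lemma 3.6, $|\beta_k|\le\frac32h/\gamma_k\le2^{-k-1}$, as (3.11) requires.

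The vectors are chosen as follows. Once $x_k$ and the requests of pass $k$ have been named, take a unit vector $v_k$ orthogonal to $v_0,\dots,v_{k-1}$ and to every vector submitted so far. The bound on $m$ leaves room for this. The problem $\mathcal P_k$ is now determined, and we answer all of pass $k$ from it. After pass $J$ we choose $v_{J+1}$ in the same way, and we use the output $x_{J+1}$ to choose $I_{J+1}$ and $\beta_J$.

By construction, every pass satisfies the hypotheses of Lemma 3.7. The method is deterministic, so it produces the same run on the single problem $\mathcal P_{J+1}$. By Lemma 3.6 this problem satisfies Assumptions 3.1, and

$$\|x_{J+1}-x_*\|\ge\Delta_{J+1}\ge\ell_{J+1}.$$

It remains to bound $a_k=-\ln\ell_k$. Put $b_k=-\ln(\Delta_k/16)$ and $\Sigma_k=-\ln P_k\ge0$. Since $2\ell_k\le\Delta_k\le2$,

$$\Sigma_k=\Sigma_{k-1}+b_k,\qquad 0\le b_k\le a_k+\ln8. \tag{3.19}$$

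From here on, the constants in $O(\cdot)$ depend only on $r$.

*Part I.* In the multiplier-free case, (3.17) and (3.18) give

$$a_{k+1}\le\max\{a_k,\ \Sigma_{k-1}+a_k-b_k\}+O(k).$$

Let $S_k=\Sigma_{k-1}+a_k$ and $R_k=\max\{\Sigma_{k-1},a_k\}$. Using (3.19) we obtain

$$R_{k+1}\le S_k+O(k),$$

$$S_{k+1}\le S_k+\max\{b_k,\Sigma_{k-1}\}+O(k)\le S_k+R_k+O(k).$$

Since $\varphi^2=\varphi+1$, it follows that

$$\varphi S_{k+1}+R_{k+1}\le\varphi(\varphi S_k+R_k)+O(k).$$

The series $\sum k\varphi^{-k}$ converges, and hence $a_k\le R_k=O(\varphi^k)$.

*Part II.* With multipliers, (3.17)–(3.19) give

$$a_{k+1}\le\max\Big\{a_k,\ a_{k-1}+2\sum_{j=0}^{k-2}a_j\Big\}+O(k).$$

Let $\Lambda_k=\max_{0\le j\le k}a_j\psi^{-j}$. By (1.4) we have $1+2/(\psi-1)=\psi^2$, and therefore

$$a_{k-1}+2\sum_{j=0}^{k-2}a_j\le\Lambda_k\psi^{k-1}\Big(1+\frac2{\psi-1}\Big)=\Lambda_k\psi^{k+1}.$$

Thus $\Lambda_{k+1}\le\Lambda_k+O(k\psi^{-k})$. The sequence $\{\Lambda_k\}$ is bounded, and $a_k=O(\psi^k)$. $\square$

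The constant $K_1$ does not depend on $s$. Larger batches and more solves therefore cannot raise either order, as long as their number is independent of $m$.

The hard problem does depend on the method and on $J$, and its size grows linearly with $J$. Theorem 3.9 makes no claim about randomized methods, or about $J\to\infty$ with $m$ fixed. If only one evaluation point is allowed per pass, the lower bounds remain valid, but we have shown that they are attained only in the multiplier-free case with $\nu=1$.

Theorems 3.3, 3.4 and 3.9 together answer the question of §1.

**Theorem 3.10** *Fix $\nu\ge1$, $M\ge3$ and $s\ge(\nu+1)^2+2$, and let $r>0$ be sufficiently small in terms of $M$ and $\nu$. Consider the least number of passes with which a deterministic method can guarantee an error of at most $\epsilon$ on all problems, of all sizes $m$, that satisfy Assumptions 3.1. As $\epsilon\to0$, this number is*

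$$\frac{\ln\ln(1/\epsilon)}{\ln\varphi}+O(1)$$

*for multiplier-free methods, and*

$$\frac{\ln\ln(1/\epsilon)}{\ln\psi}+O(1)$$

*for methods with multipliers. These counts are attained by Algorithms A and B, respectively.*
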